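# How many positives can near-miss instances replace? A minimax law for imbalanced classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imbalanced classification; Learning using privileged information; Minimax rates

## Abstract

Near-miss instances, i.e., negatives that came close to being positive, can make up for a shortage of positives. We determine how far this goes when negatives are unlimited. A model is any collection of decision rules, each paired with the mean it predicts for a bounded, noisy near-miss signal. Rules may leave a margin, which must then carry no data. If the mean signals have finite fat-shattering dimension at every scale, the minimax excess balanced error with $k$ positives is at most of order $\min\{1,\sqrt{V/k}+D/k\}$, and at least of this order with $V-1$ and $D-1$ in place of $V$ and $D$. The *silent dimension* $V$ counts decisions that near misses do not reveal. The *hidden dimension* $D$ counts rare causes of positives that can be added without changing the signal elsewhere.

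We also treat additive Gaussian noise, with positivity recorded on the negatives and a known positive rate $p$, for any class of finite pseudo-dimension closed under positive affine maps. As $p\to0$ with $\omega(\log^2(1/p))$ negatives, the excess over the Bayes error has order between $(D-1)/k$ and $D/k$, capped at a constant. Positives can be dispensed with exactly when $D=0$. Our learners are not computationally efficient.

## 1. Introduction

Floods, equipment failures and industrial accidents are rare, so a classifier that predicts them must be trained on few positives. The negatives often record more than their label, such as how high the water rose. Safety engineers have long used these near misses on the premise that they share their causes with accidents (Heinrich et al., 1980).

Tanimoto et al. (2022) brought this idea to imbalanced classification. They observe a numerical "positivity" $z$ during training, turn it into a soft label, and show that this trades variance for bias. Their analysis suggests that ordinary cost-sensitive learning needs about as many positives as there are features. It leaves open how much of this requirement near misses can remove, whatever the algorithm.

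A natural answer is to learn the near-miss signal from the negatives, keep the decision rules that agree with it, and spend the positives on choosing among those rules. This answer is incomplete. Regression is accurate on most of the negative distribution, but the positives may lie in the small region where it is wrong. A new failure mode can leave no trace among the negatives.

We show that there are only these two obstacles, and that they are overcome at different speeds. We make three contributions.

First, we bound the minimax excess balanced error of every near-miss model from both sides (Theorem 4.1). With $k$ positives and unlimited negatives, it is of order
$$
\min\Big\{1,\ \sqrt{V/k}+D/k\Big\},
$$
up to a shift of one in each dimension in the lower bound. The constants are universal. The mean signal must be learnable by regression, and the competing rule must be defined on the data. No model is imposed on the positives.

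Second, we give a screening procedure that makes the upper bound possible. At a vanishing cost in false alarms, it removes positives until the remaining ones are in general position relative to the negatives. A Ramsey argument then shows that on the remaining points the model behaves like a class of VC dimension $V$, apart from $V+D$ exceptions.

Third, we treat additive Gaussian positivity with no margin, for classes of finite pseudo-dimension closed under positive affine maps (Theorem 4.2). When the positive rate is known and tends to zero, only the fast term remains. Linear models then need no positives at all, although any learner that outputs a halfspace needs a number proportional to the dimension (Proposition 4.3).

These results concern the number of positives. The number of negatives used in Theorem 4.1 is finite and uniform over distributions, but it comes from Ramsey theory and can be very large.

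## 2. Problem statement

The learner receives $k$ independent positives $x\sim P_+$ and $M$ independent negatives $(x,s)\sim P_-$. The soft label $s\in[0,1]$ is any statistic of the positivity, such as the sigmoid used by Tanimoto et al. (2022). It is not available at test time. A possibly randomized classifier $\hat h$ is evaluated by the balanced error rate
$$
\mathrm{BER}(\hat h)=\tfrac12P_+(\hat h=0)+\tfrac12P_-(\hat h=1).
$$

A *near-miss model* $\mathcal C$ is a set of pairs $(h,f)$. The *rule* $h:\mathcal X\to\{0,1,\star\}$ is a candidate classifier, where $\star$ means undefined and allows for a margin (Alon et al., 2021). The *profile* $f:\mathcal X\to[0,1]$ is the mean soft label that accompanies this rule. We assume that some rule is defined somewhere, and we adopt the usual measurability conventions.

A pair *fits* $(P_+,P_-)$ if $\mathbb E_-[s\mid x]=f(x)$ almost surely and $h\ne\star$ almost surely under both distributions. We study
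$$
\mathcal E(k,M)=\inf_{\hat h}\ \sup\ \big\{\mathbb E\,\mathrm{BER}(\hat h)-\mathrm{BER}(h)\big\},
\qquad
\mathcal E(k)=\inf_M\mathcal E(k,M),
$$
where the supremum runs over all distributions and all pairs that fit them. The noise in $s$ may be heteroscedastic, and $h$ need not separate the classes. If all profiles are the same constant, this is agnostic learning from labels alone.

**Definition 1 (Silent dimension).** Points $x_1,\dots,x_v$ are *$\delta$-silently shattered* if there are numbers $b_1,\dots,b_v$ such that every labeling in $\{0,1\}^v$ is realized by the rule of a pair with $\max_i|f(x_i)-b_i|\le\delta$. The silent dimension $V$ is the supremum of the $v$ for which such points exist for every $\delta>0$.

**Definition 2 (Hidden dimension).** Take $j$ disjoint blocks of $m$ points each, and a function $b$ on their union. A *transversal* $T$ consists of one point from each block. The blocks form a *$(j,m,\delta)$-box* if, for every $T$, some pair satisfies

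- $h=1$ on $T$, and
- $h=0$ and $|f-b|\le\delta$ at all other points of the blocks.

The hidden dimension $D$ is the supremum of the $j$ for which a box exists for every $m$ and every $\delta>0$.

The profile is unrestricted on $T$. A hidden cause may therefore produce a strong signal, but only at points too rare to appear among the negatives. Both dimensions are at most the VC dimension of the rules, and either may be zero.

## 3. Learning with positivity

### 3.1. Screening

A *pool* is a list of $N=n+R$ points $(x_i)_{i\in I}$. Of these, $n$ are *marked* and $R$ are reference negatives. Suppose that, for each $j\le n$, some tuples in $I^j$ are declared *suspect*. Repetitions are allowed. The criterion must depend only on the multiset of points in the tuple and the multiset of points in the pool.

For a tuple $A$ of length $r\le j$, let $\omega_j(A)$ be the fraction of $B\in I^{j-r}$ for which $(A,B)$ is suspect. Fix $\alpha\in(0,1)$. Call $A$ *$j$-heavy* if $\omega_j(A)\ge\alpha^{j-r}$, and *$j$-light* otherwise.

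A marked index $i$ is *flagged* if, for some $j$, there is a $j$-light tuple $A$ of fewer than $j$ distinct other marked indices such that $(A,i)$ is $j$-heavy. Flagging uses no labels.

**Lemma 3.1 (Screening).**

(a) *Suppose that, for each $j\le n$, less than an $\alpha^n$ fraction of $I^j$ is suspect. Then no nonempty tuple of distinct unflagged marked indices is suspect.*

(b) *Suppose that a marked point and the reference points are i.i.d., given the other marked points and the criterion. Then that point is flagged with probability at most $n2^n\alpha N/(R+1)$.*

*Proof.* (a) The empty tuple is $j$-light, and a suspect $j$-tuple is $j$-heavy. Adding its entries one at a time, we pass from light to heavy at some entry. That entry is flagged.

(b) The number $\omega_j(A)$ is the average of $\omega_j(A,i)$ over $i\in I$. Hence, for light $A$, fewer than $\alpha N$ indices make $(A,i)$ heavy. There are at most $n2^n$ choices of $(j,A)$, up to order. Given the other marked points and the multiset of the $R+1$ i.i.d. points, the marked one is a uniform draw from that multiset. A union bound finishes the proof. □

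### 3.2. Proposed learner

Let $b$ be a regression estimate of the profile, and fix $\delta,\tau>0$. We consider only pairs whose rule is defined on the whole pool.

- A pair is *close* at $i$ if $|f(x_i)-b(x_i)|\le\delta$.
- It is *plausible* if it is close at all but at most $\tau N$ indices.
- For a tuple $A$, let $G(A)$ be the set of patterns $h|_A$ of pairs that are close at every entry of $A$.
- A pair $(h,f)$ is *tame* on $A$ if some $g\in G(A)$ agrees with $h$ at every entry where the pair is close, and satisfies $g<h$ at no more than $V+D$ entries.

A tuple is suspect if some plausible pair is not tame on it.

**Algorithm 1. Screening followed by prediction**

*Input:* the training data, a test point $x$, and parameters $\delta,\tau,\alpha,R$.

1. Compute $b$ by least squares on a subsample of the negatives.
2. Toss $k$ fair coins. For each, take an unused positive or negative accordingly. Mark these points and $x$, so that $n=k+1$.
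3. Add $R$ unused negatives to the pool and screen. Let $U$ be the set of unflagged marked indices.
4. If $x$ is flagged or $G(U)$ is empty, output $1$.
5. Otherwise, order $U$ uniformly at random. Predict the label of $x$ from the preceding labels, using the forecaster of Lemma A.3 for the class $G(U)$.

### 3.3. Comparison with soft labeling and regression

Soft labeling fits one classifier to a mixture of positives and near misses. Its bias depends on how closely their feature distributions agree. Algorithm 1 uses the near misses only to learn the profile, so these distributions may be very different.

Thresholding a regression estimate ignores positives in regions where the estimate is wrong. Screening covers such regions by enlarging the alarm set slightly. The resulting classifier generally lies outside the model, and Proposition 4.3 shows that this can be necessary.

## 4. Theoretical analysis

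### 4.1. Setup

We need one regularity condition.

**Assumption 1.** The profiles in $\mathcal C$ form a class of finite fat-shattering dimension at every positive scale.

Under this assumption, approximate least squares satisfies $\mathbb E\int(b-f)^2\,dP_-\to0$ as the sample grows, uniformly over all distributions whose regression function $f$ is in the class (Alon et al., 1997). We write $a_+=\max\{a,0\}$.

### 4.2. Minimax rate

**Theorem 4.1 (Value of near misses).** *There are universal constants $c,C>0$ such that, for every model satisfying Assumption 1 and every $k\ge1$,*
$$
c\min\Big\{1,\sqrt{\tfrac{(V-1)_+}{k}}+\tfrac{(D-1)_+}{k}\Big\}
\le\mathcal E(k)\le
C\min\Big\{1,\sqrt{\tfrac Vk}+\tfrac Dk\Big\}.
$$
*The lower bound holds for every finite $M$, on distributions for which the competing rule is Bayes optimal. If $V=D=0$, then also $\mathcal E(0)=0$.*

The proofs are in Appendices A and B. The two sides agree up to a universal factor unless $V=1$ or $(V,D)=(0,1)$. Outside these cases, excess error $\varepsilon$ below a small constant requires order $V/\varepsilon^2+D/\varepsilon$ positives, and this many suffice. Revealing the positivity of the positives would change nothing, since it can be held constant in the hard instances.

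The common-cause premise corresponds to rules that are thresholds of the profile. Given a class $\mathcal F$ of profiles and $\gamma>0$, the *threshold model* pairs each $f\in\mathcal F$ with all rules
$$
h_{f,t}(x)=\begin{cases}1,&f(x)\ge t+\gamma,\\0,&f(x)\le t-\gamma,\\ \star,&\text{otherwise},\end{cases}\qquad t\in\mathbb R .
$$

**Corollary 4.1.1 (Common causes).** *Suppose that $\mathcal F$ satisfies Assumption 1 and some $f\in\mathcal F$ takes two values at least $2\gamma$ apart. Then the threshold model has $V=1$ and, for $k\ge1$,*
$$
\mathcal E(k)\asymp\min\{1,\ k^{-1/2}+D/k\},
$$
*with universal constants.*

The complexity of $\mathcal F$ thus enters only at the fast rate. The slow term is the cost of locating one threshold.

### 4.3. Gaussian positivity without a margin

Now let $x\sim P$ be arbitrary, and let
$$
z=f(x)+\xi,\qquad y=I(z\ge0),
$$
where $f\in\mathcal F$ is real-valued and $\xi\sim\mathcal N(0,1)$ is independent of $x$. The learner sees $x$ for $k$ positives and $(x,z)$ for $M$ negatives. It knows $p=\Pr(y=1)$, which determines the class weights.

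Let $\mathcal E_p(k,M)$ be the minimax excess over the Bayes balanced error, over all $(P,f)$ with positive rate $p$. Let $D(\mathcal F)$ be the hidden dimension of the pairs $(h_f,f)$, where $h_f=1$ on $\{f\ge1\}$, $h_f=0$ on $\{f\le0\}$, and $h_f=\star$ elsewhere. Definitions 1 and 2 apply unchanged to real-valued profiles.

**Theorem 4.2 (Excess over the Bayes error).** *Let $\mathcal F$ be nonempty, of finite pseudo-dimension, and closed under $f\mapsto af+a'$ for $a>0$ and $a'\in\mathbb R$. Put $D=D(\mathcal F)$ and fix $k\ge0$.*

(a) *For every $p\in(0,1)$ and every $M$,*
$$
\mathcal E_p(k,M)\ge\frac1{2e}\min\Big\{1,\frac{(D-1)_+}{k+1}\Big\}.
$$
*If $D\ge1$, then $\mathcal E_p(0,M)\ge1/2$.*

(b) *If $p\to0$ and $M/\log^2(1/p)\to\infty$, then*
$$
\limsup\mathcal E_p(k,M)\le\frac{D}{2(k+1)}.
$$

Ordinary sampling gives about $k/p$ negatives, far more than (b) needs. Part (b) remains valid if $z$ is also observed on the positives. We do not claim this for (a) in general.

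Affine functions on $\mathbb R^d$ have $D=0$, so they need no positives in this limit. A linear classifier cannot realize this gain.

**Proposition 4.3 (Halfspace outputs).** *Let $\mathcal F$ be the affine functions on $\mathbb R^d$. For every $p\in(0,1)$, $k$ and $M$, any learner that outputs a halfspace has worst-case excess error at least*
$$
\frac{\min\{d-1,k\}}{4e(k+1)},
$$
*even if it observes $z$ on all instances.*

This covers soft labeling with a linear base learner, at every temperature. Both results are proved in Appendix C.

### 4.4. Connection to earlier theory

For labels alone, Aghbalou et al. (2023) prove bounds governed by the expected number of positives and a VC-type parameter. Kalan and Kpotufe (2024) show that the square-root rate typically persists in Neyman–Pearson classification even when the negative distribution is known. Mansouri and Ben-David (2025) give related bounds for positive and unlabeled data. The limit of unlimited negatives was studied for logistic regression by Owen (2007). None of these works uses positivity.

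Faletto and Bien (2023) borrow strength from more common outcomes in ordinal regression. Extreme-value methods extrapolate under tail assumptions (Engelke et al., 2026). Learning using privileged information seeks to turn square-root rates into linear ones (Vapnik & Vashist, 2009). Theorem 4.1 identifies the part of a near-miss model for which this happens.

Several ingredients have precedents. Restricting a class by its compatibility with auxiliary data is the idea behind $V$ and appears in Balcan and Blum (2010). A box with one block is an approximate, one-sided version of the stars of Hanneke and Yang (2015). Boxes with several blocks resemble the patterns that define dp-rank in model theory, and our Ramsey step is the usual extraction of mutually indiscernible sequences (Simon, 2015). Light and heavy tuples are a standard device in extremal combinatorics. The leave-one-out analysis follows Haussler et al. (1994), and the forecaster is due to Cover (1965) and Cesa-Bianchi et al. (1997).

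## 5. Examples

The calculations are in Appendix D. Rates are capped at a constant.

### 5.1. Bounded linear and kernel profiles

Take $f(x)=(1+\langle w,x\rangle)/2$, with $w$ and $x$ in the unit ball of an infinite-dimensional Hilbert space. This is a normalized form of the bounded linear class analyzed by Tanimoto et al. (2022). For $\gamma\le1/4$, the threshold model has $D\asymp\gamma^{-2}$.

### 5.2. Causes that near misses do not show

Let $x=(x',x'')$, where $x'$ lies in a simplex with $d$ vertices and $x''\in\mathbb R^r$, with $r\ge1$. Profiles are the affine functions of $x'$ with values in $[0,1]$. Rules threshold $f(x')+w^\top x''$ with margin $\gamma\le1/2$, for arbitrary $w$ and threshold. The last $r$ features affect accidents but not near misses.

**Table 1.** Minimax rates with $k$ positives and unlimited negatives.

| Model | $V$ | $D$ | With near misses | Labels only |
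|---|---|---|---|---|
| Section 5.1 | $1$ | $\asymp\gamma^{-2}$ | $k^{-1/2}+1/(\gamma^2k)$ | $1/(\gamma\sqrt k)$ |
| Section 5.2 | $r+1$ | $\le r+1$ | $\sqrt{r/k}$ | $\sqrt{(d+r)/k}$ |

### 5.3. Neural networks with Gaussian positivity

For a fixed ReLU architecture with $W$ parameters and an affine output layer, $D(\mathcal F)\le W$ at any depth. Theorem 4.2 then gives limiting excess error at most $W/(2(k+1))$.

For one hidden layer of $r$ units on $\mathbb R^d$, we have $D(\mathcal F)\ge r\lfloor d/2\rfloor$. For $d\ge2$, the hidden dimension is therefore of the same order as the number of parameters. Near misses give these networks a fast rate, but cannot remove their need for positives.

## 6. Summary

With unlimited negatives and a learnable profile, two dimensions govern what near misses can achieve. Decisions that the profile does not reveal cost $\sqrt{V/k}$, and causes that are too rare to affect it elsewhere cost $D/k$. Under the Gaussian assumptions of Theorem 4.2, only the second cost remains.

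Our general bounds leave a gap when $V=1$ or $(V,D)=(0,1)$. We also do not determine the smallest number of negatives that attains these rates, or when they can be attained efficiently.

## Appendix A. Proof of the upper bound in Theorem 4.1

We use two classical facts.

- **Erdős (1964).** For all $j,m$ and $\beta>0$, there is $q$ such that every subset of $[q]^j$ of density at least $\beta$ contains a product of $j$ sets of size $m$.
- **Product Ramsey theorem** (Graham et al., 1990). For all $j,m$ and any finite number of colors, there is $m'$ such that every coloring of $\binom{[m']}{3}^j$ is constant on $\prod_l\binom{B_l}{3}$ for some sets $B_l$ of size $m$.

**Lemma A.1 (Extracting a box).** *For all $j,m$ and $\beta>0$, there is $\tau>0$ with the following property. Suppose that at least a $\beta$ fraction of $I^j$ is suspect, and that each suspect tuple has a witness that is close at all but at most $\tau N$ indices. Then there are $j$ lists of $m$ indices such that every transversal is suspect and its witness is close at all other entries of the lists.*

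*Proof.* Take $q$ from Erdős's theorem for density $\beta/2$, and put $\tau=1/(2jq)$. Draw $j$ lists of $q$ independent uniform indices. Call a transversal *good* if it is suspect and its witness is close at all other entries.

A fixed transversal is suspect with probability at least $\beta$. Given its entries, the other entries are independent and uniform. It is therefore good with probability at least $\beta(1-jq\tau)=\beta/2$. For some choice of lists, the good transversals have density at least $\beta/2$, and Erdős's theorem applies. □

The upper bound is trivial if $V$ or $D$ is infinite. Otherwise, fix $\delta>0$ and $m_0\ge3$ such that no $V+1$ points are $\delta$-silently shattered and no $(D+1,m_0,\delta)$-box exists.

**Lemma A.2 (Suspect tuples are rare).** *For all $j$ and $\beta>0$, there is $\tau>0$ such that, for every pool and every $b$, less than a $\beta$ fraction of $I^j$ is suspect in the sense of Section 3.2.*

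*Proof.* Take $m'$ from the product Ramsey theorem for $16^j$ colors and sets of size $m_0+2$. Take $\tau$ from Lemma A.1 for lists of length $m'$. If the conclusion fails, we obtain $j$ ordered lists in which each transversal $T$ has a witness $(h_T,f_T)$. The witness is not tame on $T$ and is close at all other entries.

Choose three positions in each list, and let $T$ consist of the middle ones. Color this choice by recording, for each list, the three values of $h_T$ and whether the witness is close at the middle position. Pass to sublists of length $m_0+2$ on which the color is constant. Call their $m_0$ non-extreme entries *inner*.

There are now bits $\lambda_l,\mu_l,\rho_l$ such that, for every transversal $T$ of inner entries, the rule $h_T$ on sublist $l$ equals
$$
\lambda_l\ \text{ before }T_l,\qquad \mu_l\ \text{ at }T_l,\qquad \rho_l\ \text{ after }T_l .
$$
Indeed, the extreme entries allow any one entry, together with $T$, to be completed to a choice of triples. Whether the witness is close at $T_l$ also depends only on $l$. If it is, call list $l$ *visible*.

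At most $V$ lists have $\lambda_l\ne\rho_l$. To see this, fix the second inner entry of each such list. Placing $T_l$ before or after it, independently for each list, realizes every labeling of these entries. The witnesses are close there, so the entries are $\delta$-silently shattered.

At most $D$ lists have $(\lambda_l,\mu_l,\rho_l)=(0,1,0)$, because the inner entries of such lists form a box with tolerance $\delta$. In both arguments, the labelings force the points involved to be distinct.

Now let $T$ consist of the first inner entries. Let $T'$ equal $T$ on visible lists and use the second inner entry on the others. The witness of $T'$ is close at every entry of $T$, so $g=h_{T'}|_T$ belongs to $G(T)$. Moreover, $g_l=\mu_l$ on visible lists and $g_l=\lambda_l$ on the others.

Thus $g$ agrees with $h_T$ wherever the witness of $T$ is close. If $g_l<\mu_l$, then $(\lambda_l,\mu_l)=(0,1)$, so list $l$ is of one of the two types just counted. This happens at most $V+D$ times. The witness of $T$ is therefore tame on $T$, a contradiction. □

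**Lemma A.3 (Sequential prediction).** *For every nonempty $G\subseteq\{0,1\}^u$ of VC dimension at most $V$, there is a randomized sequential forecaster whose expected number of mistakes on every $y\in\{0,1\}^u$ is at most*
$$
\min_{g\in G}\#\{i:g_i\ne y_i\}+C_0\sqrt{Vu},
$$
*where $C_0$ is universal.*

*Proof.* Let $\Psi(y)$ be the minimum above. Let $\Psi_i$ be its expectation when $y_1,\dots,y_i$ are fixed and the remaining labels are fair coins. Predict $1$ at time $i$ with probability
$$
\tfrac12+\tfrac12\big(\Psi_i(y_{<i},0)-\Psi_i(y_{<i},1)\big).
$$
This lies in $[0,1]$, since changing one label changes $\Psi$ by at most one. The probability of a mistake is $\frac12+\Psi_i-\Psi_{i-1}$. Summing over $i$ gives $\Psi(y)+u/2-\Psi_0$.

Finally, $u/2-\Psi_0=\mathbb E\max_{g\in G}\sum_i\epsilon_ig_i$ for independent random signs $\epsilon_i$. This is at most $C_0\sqrt{Vu}$ by Dudley's entropy integral and the packing bound of Haussler (1995). □

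*Proof of the upper bound.* Let $(h,f)$ fit the distributions. The marked points, including the test point, are $n$ i.i.d. draws from the balanced mixture of the two classes. Algorithm 1 treats them symmetrically. Hence $\mathbb E\,\mathrm{BER}(\hat h)$ equals $1/n$ times the expected total number of mistakes when each marked point in turn is treated as the test point.

Choose $\tau$ by Lemma A.2 so that the hypothesis of Lemma 3.1(a) holds. Put $\zeta=\mathbb E\,P_-(|b-f|>\delta)$. Consider the event that

- $(h,f)$ is plausible,
- it is close at every marked negative, and
- no marked negative is flagged.

By Markov's inequality and Lemma 3.1(b), this event fails with probability at most
$$
\frac{n+R\zeta}{\tau N}+n\zeta+\frac{n^22^n\alpha N}{R+1}.\tag{A.1}
$$

On the event, all flagged points are positives and are classified correctly. If $U$ is nonempty, it is not suspect, so $(h,f)$ is tame on $U$. The corresponding $g\in G(U)$ agrees with $h$ on the negatives in $U$. It makes at most $V+D$ additional mistakes on the positives.

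The class $G(U)$ has VC dimension at most $V$ and does not depend on the labels. By Lemma A.3, the total number of mistakes, averaged over the learner's randomization, exceeds that of $h$ by at most $C_0\sqrt{Vn}+V+D$.

To make (A.1) arbitrarily small, first choose $\alpha$ small, which determines $\tau$. Then choose $R\ge n$ large, and finally use enough negatives in the regression to make $\zeta$ small. None of these choices depends on the distributions. Therefore, for every $k\ge0$,
$$
\mathcal E(k)\le C_0\sqrt{\frac V{k+1}}+\frac{V+D}{k+1}.
$$
Together with $\mathcal E(k)\le1/2$, this proves the upper bound. □

## Appendix B. Lower bounds and Corollary 4.1.1

Taking $P_+$ and the feature marginal of $P_-$ to be the same point mass shows that $\mathcal E(k,M)\ge0$. In the constructions below, soft labels are Bernoulli with mean $f(x)$. We may clip the baseline $b$ to $[0,1]$. Replacing the means by $b$ changes the law of the data by at most $M\delta$ in total variation. We let $\delta\to0$ with $M$ fixed.

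### B.1. The silent term

Let $v=\min\{\lfloor V/2\rfloor,k\}\ge1$ and $\varepsilon=\frac14\sqrt{v/k}$. Arrange $2v$ silently shattered points in pairs, and let $P_-$ be uniform on them. In each pair, let $P_+$ give mass $(1+\varepsilon)/(2v)$ to one point, chosen by a fair coin, and mass $(1-\varepsilon)/(2v)$ to the other.

The Bayes rule selects the heavier points. It belongs to the model, with a profile within $\delta$ of the baseline.

Changing one coin changes the law of the $k$ positives by Kullback–Leibler divergence
$$
\frac{k\varepsilon}{v}\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac3{16}.
$$
By Pinsker's inequality, the total variation distance is below $1/3$. At each point, the learner thus disagrees with the Bayes rule with average probability at least $1/3$. Each disagreement costs $\varepsilon/(4v)$. The excess error is at least $\varepsilon/6=\sqrt{v/k}/24$.

### B.2. The hidden term

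Let $D\ge1$, $j=\min\{D,k+1\}$ and $w=1/(k+1)$. Take a $(j,m,\delta)$-box and a uniformly random transversal $T$. Let $P_+$ give mass $w$ to each of $T_2,\dots,T_j$ and the remaining mass to $T_1$. Let $P_-$ be uniform on the points outside $T$. The rule associated with $T$ has zero error.

Replace $P_-$ by the uniform distribution on all $jm$ points, for both training and testing. This changes the expected error by at most $(M+1)/m$. The negatives are now independent of $T$.

A block of positive mass $w$ contains no training positive with probability $(1-w)^k\ge1/e$. In that case, its point of $T$ is uniform given the data. If the learner classifies a fraction $a$ of the block as positive, the block contributes
$$
w(1-a)+a/j\ge w
$$
to the sum of the two error rates.

There are at least $j-1$ blocks of mass $w$, and there are $j$ of them if $j=k+1$. Letting $m\to\infty$, we obtain excess error at least
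$$
\frac1{2e}\min\Big\{1,\frac{D-1}{k+1}\Big\}.\tag{B.1}
$$
For $k=0$, the same calculation gives $1/2$. The maximum of the silent and hidden bounds is at least half their sum, which proves the lower bound in Theorem 4.1. □

### B.3. Proof of Corollary 4.1.1

For $\delta<\gamma$, profiles within $\delta$ of one baseline cannot realize both labelings $10$ and $01$ of two points. Moving the threshold realizes both labels of one point. Hence $V=1$, and it remains to prove a lower bound of order $k^{-1/2}$.

Fix $f$ and points with $f(x_1)-f(x_0)\ge2\gamma$. Let $P_-$ be uniform on these points. Let $P_+(x_1)=(1\pm\varepsilon)/2$, with the rest of the mass on $x_0$ and $\varepsilon=1/(4\sqrt k)$. In the $+$ case, compete with the rule that selects only $x_1$. In the $-$ case, compete with the rule that selects neither point.

Write $\Delta=\hat h(x_1)-\hat h(x_0)\in[-1,1]$. The two excess errors are $\frac\varepsilon4(1-\mathbb E_+\Delta)$ and $\frac\varepsilon4\mathbb E_-\Delta$, where the subscripts denote the two cases. As in B.1, the laws of the data are within total variation $1/3$. The two errors therefore sum to at least $\varepsilon/12$. □

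## Appendix C. Proofs of Theorem 4.2 and Proposition 4.3

A box with $j$ blocks and $m\ge2$ yields $j$ pseudo-shattered points, so $D$ is finite.

### C.1. Lower bound

Take a box with tolerance $a^{-2}$, baseline $b$ and witnesses $f_T$. Use the regression function $a(f_T-\frac12)\in\mathcal F$. It is at least $a/2$ on $T$ and at most $-a/2$ on the other points.

Let $P$ be a mixture of the two feature distributions in B.2. For large $a$, the mixing weight can be chosen so that the positive rate is exactly $p$. As $a\to\infty$, the following hold uniformly in $T$:

- The law of a positive approaches the distribution $P_+$ of B.2 in total variation.
- The law of a negative approaches, in total variation, a uniform point outside $T$ with $z\sim\mathcal N(a(b(x)-\frac12),1)$.
- The Bayes error tends to zero.

The conditional law of $z$ in the second statement does not depend on $T$. The argument of B.2 therefore gives part (a).

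### C.2. Upper bound

We may assume $D+1\le n=k+1$, since otherwise the bound is trivial. Let $\Phi$ be the standard normal distribution function, and put $t=\Phi^{-1}(p)$ and $\eta=\Phi(f)$. The Bayes rule is $h^*=I(f\ge t)$. The excess error of a classifier is
$$
\frac{\mathbb E\big[|\eta-p|\,I(\hat h\ne h^*)\big]}{2p(1-p)}.
$$

Fix $\kappa>0$ and put $\gamma=\kappa/|t|$. The ratio $|\eta-p|/(p(1-p))$ is at most $\eta/p$ when $\eta\ge p$, and at most $(1-\eta)/(1-p)$ when $\eta<p$. Also $\Phi(t-2\gamma)/\Phi(t)\to e^{-2\kappa}$ as $p\to0$. The excess error is therefore at most
$$
\tfrac12P_+(f\ge t,\hat h=0)+\tfrac12P_-(f\le t-2\gamma,\hat h=1)+\kappa+o(1).\tag{C.1}
$$

*Regression.* Let $v$ be the pseudo-dimension of $\mathcal F$. On half of the negatives, let $b\in\mathcal F$ minimize the average of $1-\exp(-(z-b(x))^2/2)$ to within $1/M$.

The superlevel sets of this loss are unions of two sets from classes of VC dimension at most $v$. Its expected uniform deviation is thus $O(\sqrt{v/M})$. Conditioning on $y=0$ changes its expectation by at most $p$. Under the unconditioned law, the loss of $g$ has expectation
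$$
1-2^{-1/2}\,\mathbb E\,e^{-(g-f)^2/4}.
$$
Markov's inequality now gives, for $0<u\le1$ and $p\le1/2$,
$$
\mathbb E\,P_-(|b-f|>u)\le C\,\frac{\sqrt{v/M}+p}{u^2}.\tag{C.2}
$$

*Screening.* Fix $m\ge2$ and $\delta\le1/2$ such that there is no $(D+1,m,2\delta)$-box. Mark the $k$ positives and the test point, and add $R$ unused negatives to the pool.

Call $g\in\mathcal F$ close at an index if $|g-b|\le\delta\gamma$ there, and plausible if it is close at all but at most $\tau N$ indices. A $(D+1)$-tuple is suspect if $b\le t-\gamma$ at all its entries and some plausible $g$ is at least $t$ at all its entries. No other tuples are suspect. The classifier outputs $1$ if $b(x)>t-\gamma$ or $x$ is flagged.

Take $\tau$ from Lemma A.1 with $j=D+1$ and $\beta=\alpha^n$. If suspect tuples had density at least $\alpha^n$, that lemma would give lists whose witnesses satisfy

- $g\ge t$ on the transversal, and
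- $|g-b|\le\delta\gamma$, hence $g\le t-\gamma/2$, at all other entries.

The affine map $g\mapsto2(g-t)/\gamma+1$ would turn these lists into a $(D+1,m,2\delta)$-box. This is impossible, so Lemma 3.1(a) applies. The choice of $\tau$ does not depend on $p$.

Let $\zeta=\mathbb E\,P_-(|b-f|>\delta\gamma)$. Since $\gamma^{-2}=O(\log(1/p))$, inequality (C.2) gives $\zeta\to0$ uniformly over $(P,f)$.

Suppose that the test point is positive. When $f$ is plausible, any $D+1$ marked points with $f\ge t$ and $b\le t-\gamma$ form a suspect tuple. At most $D$ such points are unflagged. By symmetry,
$$
\mathbb E\,P_+(f\ge t,\hat h=0)\le\frac D{k+1}+\frac{n+R\zeta}{\tau N}.
$$

Suppose that the test point is negative and $f(x)\le t-2\gamma$. Then $b(x)\le t-\gamma$ unless the regression error exceeds $\delta\gamma$. Lemma 3.1(b) gives
$$
\mathbb E\,P_-(f\le t-2\gamma,\hat h=1)\le\zeta+\frac{n2^n\alpha N}{R+1}.
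$$

Substitute these bounds into (C.1). Choose $\kappa$ and $\alpha$ small, then $R$ large, and let $p\to0$. This proves part (b). □

### C.3. Proof of Proposition 4.3

Put $j=\min\{d,k+1\}$. For uniformly random signs $\epsilon_l$, let
$$
f(x)=a\Big(-1+2\sum_{l\le j}\epsilon_lx_l\Big).
$$
Support $P$ on the origin and the points $\epsilon_le_l$, with the latter weighted as in B.2. Choose the mass of the origin so that the positive rate is $p$, and let $a\to\infty$. In the limit, the negatives lie at the origin, the positives lie at the other points, and the Bayes error is zero. The values of $z$ reveal nothing about unseen signs.

A halfspace that contains the origin has false-positive rate one. Any other halfspace contains at most one of $\pm e_l$, so it misses each unseen positive point with probability at least $1/2$. There are at least $j-1$ points of mass $1/(k+1)$, each unseen with probability at least $1/e$. The expected balanced error is thus at least $(j-1)/(4e(k+1))$. □

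## Appendix D. Calculations for the examples

**Finite-dimensional profiles satisfy $D\le V$.** On a box, the profiles and the baseline span a space of some dimension $q$, bounded independently of $m$ and $\delta$. Choose $q$ points that maximize the absolute determinant of the evaluation matrix. By Cramer's rule, evaluation at any point of the box is a combination of evaluations at these points, with coefficients in $[-1,1]$.

If $T$ avoids the chosen points, its witness is therefore within $q\delta$ of the baseline on the whole box. For $m\ge q+2$, pick two other points in each block. The first points of these pairs are $q\delta$-silently shattered. Letting $\delta\to0$ gives $D\le V$. The pairs $(h_f,f)$ of Section 4.3 have $V=0$, so affine functions have $D(\mathcal F)=0$.

**Section 5.1.** Take orthonormal points and $w=j^{-1/2}\sum_{x\in T}x$. The profile is $1/2$ off $T$ and $1/2+1/(2\sqrt j)$ on $T$. Hence $D\ge\lfloor1/(16\gamma^2)\rfloor$.

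Conversely, take two points $x_l,x_l'$ from each of $j$ blocks. For every sign vector $\epsilon$, some $w$ satisfies $\epsilon_l\langle w,x_l-x_l'\rangle\ge4\gamma$ for all $l$. Thus
$$
4\gamma j\le\mathbb E\Big\|\sum_l\epsilon_l(x_l-x_l')\Big\|\le2\sqrt j,
$$
and $D\le1/(4\gamma^2)$.

The same two arguments show that the rules have VC dimension of order $\gamma^{-2}$ and that Assumption 1 holds. With constant profiles, $V$ is the VC dimension and $D\le V$. Theorem 4.1 then gives the labels-only rate.

**Section 5.2.** For $\delta<\gamma$, silently realized labelings have the form $\operatorname{sign}(b_i+w^\top x_i''-t)$. This family has VC dimension at most $r+1$. A common $x'$ with $r+1$ affinely independent values of $x''$ attains the bound. Hence $V=r+1$ and $D\le r+1$.

Without profiles, the rules are affine classifiers with $d+r$ free parameters. They shatter the $d$ vertices with $x''=0$, together with one vertex paired with each of the $r$ unit vectors. Their VC dimension is therefore $d+r$.

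**Section 5.3.** For a fixed ReLU architecture, the condition $f(x)\ge1/2$ is a fixed Boolean combination of polynomial inequalities in the parameters. It produces $O(q^W)$ patterns on $q$ points (Warren, 1968), and the class has finite pseudo-dimension. A box produces $m^j$ patterns on $jm$ points. Letting $m\to\infty$ gives $j\le W$.

For the lower bound, place the blocks on the curve $(u,u^2,\dots,u^d)$. Given $\lfloor d/2\rfloor$ of their points, with parameters $u_l$, the function
$$
\Big(1-A\prod_l(u-u_l)^2\Big)_+
$$
is a single ReLU unit on this curve. For large $A$, it equals one at the given points and zero at all other points of the blocks. A sum of $r$ such units realizes any transversal of $r\lfloor d/2\rfloor$ blocks, with baseline zero. □
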